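# Trading Parameter Precision for Network Width: Optimal Low-Precision Approximation with General Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully connected network of fixed depth, width $N$, and $B$ bits per parameter occupies $\Theta(N^2B)$ bits. Li, Shen, Yang, and Zhang designed an activation that converts this storage into the optimal error $\Theta([N^2B]^{-\beta/d})$ on the $\beta$-Hölder ball for every $B\ge2$. For most of their other activations they required $B\gtrsim\log N$. We show that the range $B\lesssim\log N$ needs no special design.

For every Lipschitz activation that is smooth and curved on one interval, we prove a dichotomy in the uniform norm. Either networks of fixed depth and precision cannot approximate constant functions at any polynomial rate, or the optimal Hölder rate holds from a constant number of bits up to $\log N$ bits. For tanh, GELU, and similar activations, precision can be exchanged for width in each individual network. A $B$-bit ReLU network with $B=O(\log N)$ is reproduced, to any polynomial accuracy, by a network of width $O(N\sqrt B)$ with all parameters in $\{-1,0,1\}$. The factor $\sqrt B$ is optimal.

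For activations of the latter type, the entire width–bits law is equivalent to its special case of fixed width and univariate Lipschitz targets. Every member of the analytic family of Li et al. is therefore bit-admissible, as they expected for a large subfamily. We also construct a nonsmooth Lipschitz activation for which their logarithmic precision threshold is necessary.

## 1 Introduction

The memory used by a neural network can be spent on many coarse parameters or on fewer precise ones. Approximation theorems for smooth activations usually rely on precise ones. They form products from difference quotients and thresholds from steep rescalings, and both operations need very small and very large weights. An alphabet such as $\{-1,0,1\}$ contains neither. Can extra width replace the missing precision at fixed depth, while the total number of bits grows by only a constant factor?

Li et al. (2026) answered this question for Hölder targets and their Dyadic–Triangular Activation $\mathtt{DTA}$. At fixed depth, its worst-case $L^p$ error has the optimal order

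$$
[N^2B]^{-\beta/d} \tag{1.1}
$$

for every $B\ge2$. They call an activation *bit-admissible* if (1.1) holds from a constant number of bits on, and *almost bit-admissible* if it holds for $B\gtrsim\log N$. Their low-precision construction uses exact identities for the triangular wave and for powers of two. It transfers to activations that reproduce $\mathtt{DTA}$ exactly, while approximate reproduction gives only almost admissibility. They expect bit admissibility for a large part of their analytic family $\mathtt{ADTA}$, and they ask which activations attain the optimal rates.

### 1.1 Main contributions

We separate (1.1) into a low-precision part and a high-precision part, and reduce each to one test.

- **Low precision is decided by constant functions.** If fixed depth and precision approximate constants at some polynomial rate, then (1.1) holds in the uniform norm from a constant bit budget up to $B\asymp\log N$ (Theorem 2.1).
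- **Precision can be exchanged network by network.** For activations with a saturating tail, reducing $B=O(\log N)$ bits to $b$ bits costs a factor $\Theta(\sqrt{B/b})$ in width (Theorem 2.2). Ternary tanh and GELU networks consequently have uniform error $\Theta(N^{-2s/d})$ for every smoothness $s>0$.
- **High precision is decided at fixed size.** For the same activations, bit admissibility, almost bit admissibility, and error $O(1/B)$ for univariate Lipschitz targets at fixed size are equivalent (Theorem 2.3).
- **Some smoothness is needed.** A bounded Lipschitz activation can be almost bit-admissible and yet require $B\gtrsim\log N$ (Theorem 2.4).

The main construction stores all signals at a tiny amplitude, where a smooth activation adds and multiplies accurately. It restores their size with a Hadamard matrix. Since $H^\top H=nI$, two layers of $\pm1$ weights amplify $n$ signals by the factor $n$ without additional neurons.

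### 1.2 Related work and comparison

| Reference | Activation | Parameters | Targets and norm | Error |
|---|---|---|---|---|
| Nagler (2026) | ReLU | real, in $[-1,1]$ | $s>0$, $L^\infty$ | $[N^2\log N]^{-s/d}$ |
| Li et al. (2026) | $\mathtt{DTA}$ | $B\ge2$ | $\beta\le1$, $p<\infty$ | $[N^2B]^{-\beta/d}$ |
| Li et al. (2026) | $\mathtt{ADTA}$ | $B\gtrsim\log N$ | $\beta\le1$, $p<\infty$ | $[N^2B]^{-\beta/d}$ |
| This paper | $\mathtt{ADTA}$ | $B\gtrsim1$ | $\beta\le1$, $p<\infty$ | $[N^2B]^{-\beta/d}$ |
| This paper | as in Theorem 2.1 | $1\lesssim B\lesssim\log N$ | $\beta\le1$, $L^\infty$ | $[N^2B]^{-\beta/d}$ |
| This paper | tanh, GELU, $\mathtt{DTA}$, … | $2\le B\lesssim\log N$ | $s>0$, $L^\infty$ | $[N^2B]^{-s/d}$ |

*Table 1. Optimal errors at fixed depth.*

**General activations.** Zhang et al. (2024) replace ReLU by many other activations, using unrestricted real parameters. Gühring and Raslan (2021) and Liu et al. (2026) use polynomially bounded parameters, which correspond to logarithmic precision. To our knowledge, optimal rates at both fixed depth and fixed precision were not known for any standard smooth activation.

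**Quantization and parameter size.** Ou et al. (2024) exchange precision for depth in ReLU networks. The one-bit and ternary constructions of Güntürk and Li (2021) and Beknazaryan (2026) also let the depth grow. Cheng et al. (2026) obtain optimal bit complexity at fixed size with designed activations. The preprint arXiv:2612.26860 extends the width–radius law to spheres and to periodic perturbations of $\mathtt{DTA}$.

**Techniques from earlier work.** Finite differences as a source of monomials are classical (Pinkus 1999). Our two-level splitting of digits is a baby-step giant-step argument, as in Paterson and Stockmeyer (1973). Flattening a vector by random signs and a Hadamard matrix is due to Ailon and Chazelle (2009). Lemma A.1 samples a Fourier representation, following Barron (1993) and Siegel and Xu (2020). Storing increments and taking medians follow Yarotsky (2018) and Lu et al. (2021).

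## 2 Setting and main results

### 2.1 Network convention

We use the conventions of Li et al. (2026). A *format* is a set
$$
\mathbb Q^i_j=(-2^{i+1},2^{i+1})\cap2^{-j}\mathbb Z,\qquad i,j\ge0,
$$
and it has $i+j+2$ bits. The two-bit format is $\{-1,0,1\}$. A $B$-bit network has all weights and biases, including those of the output map, in one $B$-bit format.

Let $\mathcal F_\sigma(N,L,B)$ consist of the $B$-bit networks on $[0,1]^d$ with activation $\sigma$, width at most $N$, and at most $L$ hidden layers, followed by clipping to $[-1,1]$. For the unit Hölder ball $\mathcal H^\beta$, put
$$
\mathcal E^{\beta,p}_\sigma(N,L,B)=\sup_{f\in\mathcal H^\beta}\ \inf_{g\in\mathcal F_\sigma(N,L,B)}\|f-g\|_{L^p([0,1]^d)} .
$$
We write $\beta$ for a smoothness in $(0,1]$ and $s$ for any positive smoothness.

An activation is *bit-admissible* if, for all $d$, $\beta$, and $p\in(0,\infty)$, there are $N_*,L_*,B_*$ such that $\mathcal E^{\beta,p}_\sigma(N,L_*,B)\asymp[N^2B]^{-\beta/d}$ for $N\ge N_*$ and $B\ge B_*$. It is *almost bit-admissible* if this holds for $N\ge N_*$ and $B\ge B_*\log_2(N+1)$.

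Let $\tau(t)=\operatorname{dist}(t,2\mathbb Z)$. The function $\mathtt{DTA}$ equals $2^t-1$ for $t<0$ and $\tau(t)$ for $t\ge0$. We use Theorem 2.4 of Li et al. (2026):

$$
\mathcal E^{\beta,p}_{\mathtt{DTA}}(N,13+\lceil3p\beta\rceil,B)\lesssim[N^2B]^{-\beta/d}\qquad(p<\infty,\ N\ge2d+3,\ B\ge2). \tag{2.1}
$$

Their Theorem 2.5 and its proof give, for every Borel activation,

$$
\log\#\mathcal F_\sigma(N,L,B)\le(d+5)LN^2B,\qquad \mathcal E^{\beta,p}_\sigma(N,L,B)\gtrsim[LN^2B]^{-\beta/d}. \tag{2.2}
$$

Admissibility therefore requires only an upper bound.

### 2.2 Conditions on the activation

**Definition 2.1 (Regular and switching activations).** An activation is *regular* if it is globally Lipschitz and is $C^\infty$, with $\sigma''\ne0$, on some open interval $J$. It is *switching* if moreover $J$ can be taken to be a left half-line and, for some $\sigma_-\in\mathbb R$ and $\alpha\in(0,1]$,
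$$
\sigma(t)=\sigma_-+O(|t|^{-\alpha})\quad(t\to-\infty),\qquad \liminf_{t\to+\infty}\sigma(t)>\sigma_- .
$$

On such a half-line, $\sigma$ and $\sigma'$ are strictly monotone, and $\sigma'(t)=O(1/|t|)$ as $t\to-\infty$.

**Definition 2.2 (Small constants).** An activation *has small constants* if there are a format and numbers $L_0,C_0$ with the following property. For every large $n$, some network $\phi$ in this format, with zero output bias, depth at most $L_0$, and width at most $n^{C_0}$, satisfies
$$
n^{-C_0}\le|\phi(0)|\le n^{-1}.
$$

We say that this format *supports* a regular $\sigma$ if it also contains $w,v$ such that, for one choice of sign,

$$
\psi(z)=\pm\sigma(wz+v) \tag{2.3}
$$

maps a compact interval $I\supseteq[0,1]$ into itself, is $C^\infty$ with $\psi'\ne0$ on $I$, and has image shorter than $J$.

Every regular activation with small constants has a supporting format. Indeed, choose a dyadic $v\in J$ with $\sigma'(v)\ne0$, let $I=[-|\sigma(v)|-1,|\sigma(v)|+1]$, take a small dyadic $w\ne0$, and enlarge the format. Let $B_\sigma$ be the least number of bits of a supporting format.

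### 2.3 Approximation and admissibility theorems

**Theorem 2.1 (Low-precision dichotomy).** *For a regular activation $\sigma$, the following are equivalent.*

1. *$\sigma$ has small constants.*
2. *For some fixed $B,L$ and $c,C>0$, every constant function on $[0,1]$ with value in $[0,1/2]$ is uniformly within $CN^{-c}$ of $\mathcal F_\sigma(N,L,B)$, for all $N$.*
3. *There is $B_*$ such that, for all $d$ and $\beta$, there are $L,C$ with*
$$
\mathcal E^{\beta,\infty}_\sigma(N,L,B)\le C\,[N^2\min\{B,\log(eN)\}]^{-\beta/d}\qquad(N\ge1,\ B\ge B_*).
$$

*In this case one may take $B_*=B_\sigma$.*

Both alternatives occur among activations in common use. SiLU satisfies these conditions with $B_*=2$, whereas hard-swish fails them for every $B$; see Section 3. The next theorem does not refer to any class of targets.

**Theorem 2.2 (Optimal exchange of precision for width).**

*(a) Let $\sigma$ be switching and have small constants. For all $d,L,\Gamma,r$ there are $C,L'$ such that, whenever $N\ge2$ and $B_\sigma\le b\le B\le\Gamma\log N$, every member of $\mathcal F_{\mathrm{ReLU}}(N,L,B)$ is uniformly within $N^{-r}$ of*
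$$
\mathcal F_\sigma\big(\lceil CN\sqrt{B/b}\,\rceil,\ L',\ b\big).
$$

*(b) There are absolute constants $N_1,L_1$ and $c=c(d)>0$ such that the following holds for every activation and all $N\ge N_1$ and $B,b\ge2$. If every member of $\mathcal F_{\mathrm{ReLU}}(N,L_1,B)$ is uniformly within $2^{-B}$ of $\mathcal F_\sigma(N',L',b)$, then $N'\ge cN\sqrt{B/(bL')}$.*

For bounded $b$, the restriction $B=O(\log N)$ in (a) is necessary. The simulating network has Lipschitz constant polynomial in $NB$, while a $B$-bit ReLU network can rise from $0$ to $1$ on an interval of length $2^{2-B}$.

**Corollary 2.1 (Arbitrary smoothness).** *Let $\sigma$ be switching and have small constants. For all $d$ and $s>0$ there is $L$ such that*
$$
\mathcal E^{s,\infty}_\sigma(N,L,B)\asymp[N^2B]^{-s/d}\qquad(B_\sigma\le B\le\log(eN)).
$$

We now include the high-precision range.

**Theorem 2.3 (Equivalence of admissibility conditions).** *Let $\sigma$ be regular and have small constants.*

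*(a) If $\sigma$ is almost bit-admissible, then it is bit-admissible with $B_*=B_\sigma$.*

*(b) If $\sigma$ is switching, then both properties are equivalent to the following: for $d=1$ and every $p<\infty$, there are fixed $N_0,L_0$ with*

$$
\mathcal E^{1,p}_\sigma(N_0,L_0,B)=O(1/B). \tag{F}
$$

**Theorem 2.4 (A necessary logarithmic threshold).** *There is a bounded $1$-Lipschitz activation with small constants that is almost bit-admissible and satisfies, for all $N,L,B$,*
$$
\mathcal E^{\beta,p}_\sigma(N,L,B)\ge c(d,p)\,2^{-5(1+d/p)B}.
$$
*For this activation, (1.1) forces $B\gtrsim\log N$.*

**Remark 2.1 (Regression).** Consider $M$ observations with bounded design density and independent centered sub-Gaussian noise. By Proposition 5.3 of Li et al. (2026), least squares over a finite clipped class $\mathcal G$ has squared risk $O(\inf_{g\in\mathcal G}\|g-f\|_{L^2}^2+(1+\log\#\mathcal G)/M)$. Corollary 2.1 and (2.2) therefore give the minimax rate $M^{-2s/(2s+d)}$ for ternary tanh or GELU networks of fixed depth and width $N\asymp M^{d/(4s+2d)}$.

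## 3 Examples of activations

### 3.1 Small constants

**Proposition 3.1 (Two criteria).** *An activation has small constants in each of the following cases.*

*(a) For two dyadic numbers $v_1,v_2$, the ratio $\sigma(v_1)/\sigma(v_2)$ is irrational and is not a Liouville number.*

*(b) It is switching, and $|\sigma'(t-1)|\ge|\sigma'(t)|^2$ for all sufficiently negative $t$. Here any format containing a number $v$ with $\sigma(v)\ne0$ can be used.*

*Proof.* (a) Dirichlet's theorem gives integers $m_1,m_2=O(n)$, not both zero, with $|m_1\sigma(v_1)+m_2\sigma(v_2)|\le1/n$. The hypothesis bounds this quantity below by $n^{-C}$. One layer of repeated neurons computes it.

(b) Put $c=|\sigma(v)|$ and $e_m=|\sigma(-mc)-\sigma(-(m+1)c)|$. Two layers of width $m+2$ compute $e_m$. The mean value theorem gives $e_m=O(1/m)$. Applying the hypothesis $\lceil2c\rceil$ times gives $e_{m+1}\ge e_m^{C}$ for $m\ge m_0$. For large $n$, take the first $m\ge m_0$ with $e_m\le1/n$. ∎

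Criterion (b) applies to tanh, the logistic function, softplus, GELU, SiLU, ELU, and $\mathtt{DTA}$. In each case $\sigma(-1)\ne0$, and one of the maps $\pm\sigma(\pm z)$ satisfies (2.3) on $I=[0,1]$. Hence $B_\sigma=2$ for all of them.

Criterion (a) applies to the Gaussian $e^{-t^2}$ and to the sine, because $e$ and $\cos1$ are transcendental and not Liouville (Mahler 1932). It also applies to $\sigma+c$ for almost every $c$, whenever $\sigma$ is continuous and nonconstant.

Hard-swish, $t\min\{(t+3)_+,6\}/6$, is regular and maps $D^{-1}\mathbb Z$ into $(6D^2)^{-1}\mathbb Z$. For fixed format and depth, $\phi(0)$ therefore lies in a lattice independent of the width. Thus hard-swish has no small constants.

### 3.2 High-precision replacement

Say that $\sigma$ *emulates* $\varrho$ if, for every $\Lambda\ge2$, some $\sigma$-network is within $1/\Lambda$ of $\varrho$ on $[-\Lambda,\Lambda]$, with size independent of $\Lambda$ and real parameters bounded by $\Lambda^{O(1)}$. Part (a) below is a version of the replacement principle of Li et al. (2026).

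**Lemma 3.1 (Replacement).** *(a) Let a Lipschitz $\sigma$ emulate the identity and finitely many other functions, each either Lipschitz or equal to $t^2$. Consider a network with these activations, fixed depth, width $N\le2^B$, and inputs and parameters bounded by $2^{O(B)}$. For each fixed $r$, it is within $2^{-rB}$ of a $\sigma$-network of fixed depth, width $O(N)$, and $O(B)$ bits.*

*(b) A regular activation emulates $t$ and $t^2$. A switching activation also emulates ReLU.*

*Proof.* (a) All intermediate values, and the Lipschitz constants of the layers near them, are $2^{O(B)}$. Replace each neuron using $\Lambda=2^{CB}$ with $C$ large, and equalize depths with the identity. The result is $2^{O(B)}$-Lipschitz in its parameters, so they can be rounded to $O(B)$ bits.

(b) Difference quotients in $J$ give $t$ and $t^2$. For ReLU, fix $t_0\in J$ and put $\vartheta=(\sigma-\sigma_-)/(\sigma(t_0)-\sigma_-)$. This function has the following properties:

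- $\vartheta(t_0)=1$;
- on $(-\infty,t_0]$ it is Lipschitz, takes values in $[0,1]$, and is $O(|t|^{-\alpha})$ at $-\infty$;
- $|\vartheta|$ is bounded away from zero near $+\infty$.

For large $A$, these properties imply that

$$
\chi_A(t)=1-\vartheta\big(t_0-A^\alpha\vartheta(A^2t)^2\big) \tag{3.1}
$$

lies in $[0,1]$ and differs from $\mathbf 1_{\{t>0\}}$ by $O(A^{-\alpha^2})$ when $|t|\ge1/A$. Hence $t\chi_A(t)=t_++O(A^{-\alpha^2})$ on $[-1,1]$. Rescale and apply (a). ∎

Suppose that a Lipschitz $\sigma$ emulates ReLU, $\tau$, and $2^{\min\{t,0\}}$. Then it emulates $\mathtt{DTA}(t)=\tau(t_+)+2^{\min\{t,0\}}-1$. By (2.1) and Lemma 3.1, it is almost bit-admissible.

### 3.3 The five families of Li et al.

Let $\lambda_1>1$ and $\lambda_2,\lambda_3>0$. The function $\mathtt{PDTA}$ equals $\lambda_1^t-1$ for $t<0$ and $\tau(\lambda_2t)$ for $t\ge0$. The other families are
$$
\mathtt{SPDTA}=\frac{\mathtt{PDTA}}{1+\lambda_3|\mathtt{PDTA}|},\qquad \mathtt{RDTA}(t)=t_++\lambda\,\mathtt{DTA}(t)\quad(0<\lambda<1),
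$$
$$
\mathtt{SGDTA}(t)=\frac{2^t}{1+2^t}-\frac{\lambda2^t\tau(2^t)}{(1+2^t)^3}\quad(0<\lambda\le\tfrac12),
$$
$$
\mathtt{ADTA}(t)=\frac{\lambda_1^t-1+\lambda_1^{2t}e^{\lambda_3t}\Big(\frac12-\frac1\pi\arcsin\frac{\cos(\pi\lambda_2t)}{1+e^{-\lambda_3t}}\Big)}{1+\lambda_1^{2t}e^{\lambda_3t}} .
$$
All are globally Lipschitz. Li et al. state bit admissibility for countable subfamilies of the first three.

**Corollary 3.1 (All parameter values).** *Every member of the five families is bit-admissible. For the first four, one may take $B_*=2$.*

*Proof.* Each member satisfies $\sigma(t)=\sigma_-+c\mu^t+O(\mu^{2t})$ as $t\to-\infty$, with $c>0$ and $\mu>1$, and the expansion may be differentiated. Also $\liminf_{t\to+\infty}\sigma>\sigma_-$. Thus $\sigma$ is switching and Proposition 3.1(b) applies. For the first four families, $\sigma(-1)\neq0$ and one of $\pm\sigma(-z)$ satisfies (2.3) on $[0,1]$, so $B_\sigma=2$.

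By Theorem 2.3(a), it remains to emulate the two branches of $\mathtt{DTA}$. For $u\le0$,
$$
c^{-1}\mu^m[\sigma(u\log_\mu2-m)-\sigma_-]=2^u+O(\mu^{-m}).
$$
Since $\tau$ is even, we need it only on the positive half-line. This is immediate for $\mathtt{PDTA}$ and $\mathtt{RDTA}$.

- For $\mathtt{ADTA}$, we have $\sigma(t)=\tau(\lambda_2t)+O(e^{-c't})$ as $t\to+\infty$. Shift by a large multiple of the period.
- For $\mathtt{SPDTA}$, we have $1-\lambda_3\sigma(t/\lambda_2)=1/(1+\lambda_3\tau(t))$ for $t\ge0$. Taking $t\in[0,1]$ supplies the reciprocal on $[1,1+\lambda_3]$. Applying it to $(1+\lambda_3)/(1+\lambda_3\tau(t))$ recovers $\tau$.
- For $\mathtt{SGDTA}$, we have $\lambda y\tau(y)=y(1+y)^2-(1+y)^3\sigma(t)$ with $y=2^t$. At $t=m+2^{-m}u/\log2$, this quantity divided by $\lambda2^m$ equals $\tau(u)+O(2^{-m}(1+u^2))$. The value $y=2^{m+1}2^{t-m-1}$ comes from the exponential branch. ∎

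## 4 Proofs of Theorems 2.1 and 2.2

### 4.1 Schemes and their simulation

A quantity is *polynomially bounded* if it is at most $N^{O(1)}$. A *scheme* is a composition of a bounded number of maps between spaces of dimension $O(N)$, each of one of the following types:

- an affine map with $O(N)$ nonzero, polynomially bounded real coefficients;
- multiplication by a matrix with entries in one $B$-bit format;
- squaring some coordinates;
- applying ReLU to some coordinates.

Products are obtained from squares by polarization.

**Proposition 4.1 (Quantized simulation).** *Let $\sigma$ be regular and have small constants, and let $B_\sigma\le b\le B=O(\log N)$. Let $G:[0,1]^d\to[-1,1]$ be a scheme. Assume that $\sigma$ is switching or that $G$ uses $O(\sqrt N)$ ReLUs. For every $r$ and all large $N$, some $b$-bit $\sigma$-network of bounded depth and width $O(N\sqrt{B/b})$ is uniformly within $N^{-r}$ of $G$.*

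The constants depend only on $\sigma,d,r$ and the constants in the hypotheses. The proof is in Appendix A.

We also use a standard digit extraction. Put

$$
\rho_\delta(t)=(1+t/\delta)_+-(t/\delta)_+ . \tag{4.1}
$$

Let $D\in\mathbb N$, and let $y\in[0,mD)$ have fractional part at most $1-\delta$. Then $\rho_\delta(y-iD)=\mathbf 1_{\{y\ge iD\}}$ for every integer $i$. Sums and differences of $O(m)$ ReLUs therefore give the digit $\lfloor y/D\rfloor$, its coordinate vector in $\mathbb R^m$, and the remainder. Given two coordinate vectors, a table entry $W_{ij}=e_i^\top We_j$ requires one matrix multiplication and one layer of products.

### 4.2 Proof of Theorem 2.1

The implication (3)⇒(2) is immediate.

**Step 1: (2) implies (1).** Let $k$ be the number of possible triples consisting of a $B$-bit format, a depth at most $L$, and an output bias. Approximate the $k+1$ constants $i/(2kn)$, $0\le i\le k$, with width $\lceil n^{2/c}\rceil$. The errors are $O(n^{-2})$, so clipping is inactive. Two of the networks share their triple. Their difference has zero output bias and absolute value in $[n^{-2},n^{-1}]$ for large $n$. A single larger format contains all $B$-bit formats.

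**Step 2: a scheme with few ReLUs.** Assume (1), fix $f\in\mathcal H^\beta$, and let $N$ be large. Put $m=\lfloor\sqrt N\rfloor$ and $\ell=\lfloor\frac14\log_3N\rfloor$. Let $K$ be the largest multiple of $\ell$ with $K^d\le\ell m^4$, so that $K^d\asymp N^2\log N$. For $\boldsymbol i\in\{0,\dots,K-1\}^d$, define
$$
y_{\boldsymbol i}=\big\lfloor(K-1)^\beta f\big(\boldsymbol i/(K-1)\big)\big\rfloor .
$$
Order these integers by $\sum_jK^{j-1}i_j$ and cut the list into at most $m^4$ segments of length $\ell$. Since $\ell\mid K$, successive differences within a segment lie in $\{-1,0,1\}$. A segment is thus determined by its first value and a code in $\{0,\dots,3^\ell-1\}$. Store these data in two integer matrices of size $m^2\times m^2$. Their entries fit into $B=\lceil10\log_2N\rceil$ bits.

Given $\boldsymbol i$, use (4.1) to find its position within its segment and the coordinate vectors of the four base-$m$ digits of the segment number. Products of these vectors give two coordinate vectors in $\mathbb R^{m^2}$, which read the first value and the code. The required sum of differences is a function of the integer $\ell\cdot\text{code}+\text{position}$. Linear interpolation computes it with $O(\ell3^\ell)=O(\sqrt N)$ ReLUs. This recovers $y_{\boldsymbol i}$.

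Now put $\delta=1/(2d+1)$. For each $k=0,\dots,2d$, apply (4.1) seven times per coordinate to compute $i_j=\lfloor(K-1)x_j+k\delta\rfloor$, and output $(K-1)^{-\beta}y_{\boldsymbol i}$. Each coordinate violates the fractional-part condition for at most one $k$. At least $d+1$ of the outputs are therefore within $2(K-1)^{-\beta}$ of $f(x)$, and so is their clipped median. We have obtained a scheme with $O(\sqrt N)$ ReLUs and uniform error $O([N^2\log N]^{-\beta/d})$.

**Step 3: choice of width.** Given a large width $N'$ and $B_\sigma\le b\le\log(eN')$, take

$$
N=\big\lfloor cN'\sqrt{b/\log N'}\big\rfloor . \tag{4.2}
$$

For small fixed $c$, Proposition 4.1 with $r=3$ gives a $b$-bit network of width at most $N'$. Since $N^2\log N\asymp N'^2b$, its error has the required order. The classes increase with $b$, which covers larger budgets, and the zero network covers bounded widths. This proves (3). ∎

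### 4.3 Proofs of Theorem 2.2 and Corollary 2.1

*Proof of Theorem 2.2.* A clipped $B$-bit ReLU network of fixed depth is a scheme, so (a) follows from Proposition 4.1. Bounded values of $N$ are handled by increasing $N$ to a constant.

For (b), let $W$ be any $n\times n$ matrix with entries in $2^{2-B}\mathbb Z\cap[0,1]$. We construct a ReLU network of width $O(n)$ and absolute depth whose value at $x_1=(in+j)/n^2$ is $W_{ij}$, for $0\le i,j<n$.

Summing $n$ copies of a neuron multiplies it by $n$. Ternary layers can thus form $y=n^2x_1$, together with $n$ copies of each of the constants $1$ and $n$. For integers $y$ and $k$, we have $(y-k+1)_+-(y-k)_+=\mathbf 1_{\{y\ge k\}}$. This gives $i$ and $e_i$, then $j=y-ni$, and then $e_j$. Finally,
$$
\sum_l\big((We_j)_l+(e_i)_l-1\big)_+=W_{ij}.
$$
All parameters lie in $\mathbb Q^0_{B-2}$.

There are $(2^{B-2}+1)^{n^2}\ge2^{Bn^2/2}$ such functions, at mutual distance at least $2^{2-B}$. Their approximants are therefore distinct. Take $n\asymp N$ and apply (2.2). ∎

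*Proof of Corollary 2.1.* By Nagler (2026, Theorem 3.1), ReLU networks of fixed depth, width $O(N)$, and parameters in $[-1,1]$ approximate $\mathcal H^s$ uniformly with error $O([N^2\log N]^{-s/d})$. Rounding to $O(\log N)$ bits preserves this order. Apply Theorem 2.2(a) with $r>2s/d$, and choose $N$ as in (4.2). The lower bound follows from the count in (2.2), because $\mathcal H^s$ has uniform metric entropy of order $\varepsilon^{-d/s}$ (Kolmogorov and Tikhomirov 1961). ∎

## 5 Proofs of Theorems 2.3 and 2.4

### 5.1 Proof of Theorem 2.3

Almost admissibility covers $B\ge B_*\log_2(N+1)$. For smaller $B\ge B_\sigma$, we have $\min\{B,\log(eN)\}\asymp B$, and Theorem 2.1 applies. This proves (a).

Bit admissibility implies (F), so it remains to deduce almost admissibility from (F). Fix $p$, let $2\le N\le2^B$, and put $S=N^2B$. By Lemma 3.1, it suffices to reach error $O(S^{-\beta/d})$ with fixed depth, width $O(N)$, real parameters bounded by $2^{O(B)}$, and activations $\sigma$, ReLU, $t$, and $t^2$.

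**Step 1: univariate Lipschitz targets.** For $g\in\mathcal H^1([0,1])$ and $0\le j<N^2$, the function
$$
g_j(y)=N^2\big[g((j+y)/N^2)-g(j/N^2)\big]
$$
belongs to $\mathcal H^1([0,1])$. By (F), it is within $O(1/B)$ in $L^p$ of $\operatorname{clip}\circ\phi_{\theta_j}$. Here $\theta_j$ is a parameter vector of fixed length with entries bounded by $2^B$. We may use the same formula $\phi_\theta$ for all $j$, by summing one network of each depth up to $L_0$.

Apply (4.1) with $\delta=S^{-p}$. Outside a set of measure $\delta$, it returns the two base-$N$ digits of $j=\lfloor N^2x\rfloor$ and the remainder $y=N^2x-j$. A bounded number of $N\times N$ tables supply $g(j/N^2)$ and $\theta_j$. Products and $\sigma$-neurons then evaluate $\phi_{\theta_j}(y)$, with $\theta_j$ as an additional input. The output
$$
\operatorname{clip}\big(g(j/N^2)+N^{-2}\operatorname{clip}\phi_{\theta_j}(y)\big)
$$
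has $L^p$ error $O(1/S)$.

We use this in a rescaled form. Let $g$ be $\Lambda$-Lipschitz on an interval of length $Z$, with $|g|\le1$ and $1\le\Lambda,Z\le2^{O(B)}$. Then it has an approximant $\tilde g$ with $|\tilde g|\le1$ and error $O(\Lambda Z/S)$ in $L^p$ of the normalized measure.

**Step 2: multivariate Lipschitz targets.** Let $d\ge2$, $f\in\mathcal H^1$, and $K=\lceil S^{1/d}\rceil$. For $e\in\{0,1,2\}$, let $\omega_e$ be the sum of the hat functions $(1-|Kt-m|)_+$ with $0\le m\le K$ and $m\equiv e\pmod 3$. Choose a $3$-Lipschitz function $s_e:[0,1]\to[0,1]$ that equals $m/K$ on the support of each of these hats.

For $m_2,\dots,m_d\in\{0,\dots,K\}$, put $k=\sum_{i=2}^d(K+1)^{i-2}m_i$ and
$$
F(3k+x_1)=f(x_1,m_2/K,\dots,m_d/K),\qquad x_1\in[0,1].
$$
The gaps between these intervals have length two. Hence $F$ extends to a $1$-Lipschitz function on $[-1,3(K+1)^{d-1}]$ with $|F|\le1$. For $\boldsymbol e\in\{0,1,2\}^{d-1}$, define
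$$
\omega_{\boldsymbol e}(x)=\prod_{i=2}^d\omega_{e_i}(x_i),\qquad z_{\boldsymbol e}(x)=x_1+3K\sum_{i=2}^d(K+1)^{i-2}s_{e_i}(x_i).
$$
Then $\big|f-\sum_{\boldsymbol e}\omega_{\boldsymbol e}F(z_{\boldsymbol e})\big|\le1/K$.

Replace $\omega_e$, $s_e$, and $F$ by their approximants from Step 1. The resulting errors in $\omega_{\boldsymbol e}$, $z_{\boldsymbol e}$, and $F$ are all $O(1/K)$ in normalized $L^p$. It remains to control the composition.

The set where $|\tilde z_{\boldsymbol e}-z_{\boldsymbol e}|>1$ has measure $O(K^{-p})$ by Markov's inequality, and the error there is bounded. Elsewhere on the support of $\omega_{\boldsymbol e}$,
$$
|\tilde F(\tilde z_{\boldsymbol e})-F(z_{\boldsymbol e})|\le|\tilde F-F|(\tilde z_{\boldsymbol e})+|\tilde z_{\boldsymbol e}-z_{\boldsymbol e}| .
$$
The difference $\tilde z_{\boldsymbol e}-z_{\boldsymbol e}$ does not depend on $x_1$. Integrating first in $x_1$, we see that the $p$th power of the first term has integral at most
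$$
(2/K)^{d-1}\sum_k\int_{3k-1}^{3k+2}|\tilde F-F|^p=O(K^{-p}).
$$
The total error is therefore $O(1/K)$.

**Step 3: Hölder targets.** For any $d$ and $f\in\mathcal H^\beta$, let $K=\lceil S^{1/d}\rceil$ and
$$
f_K(x)=\inf_y\{f(y)+K^{1-\beta}\|x-y\|_\infty\}.
$$
Then $\|f-f_K\|_\infty\le K^{-\beta}$ and $K^{\beta-1}f_K\in\mathcal H^1$. Steps 1 and 2 give error $O(K^{-\beta})=O(S^{-\beta/d})$. ∎

### 5.2 Proof of Theorem 2.4

Let $P=\{0,-1,-2,-4,\dots\}$. Define $\sigma_0(t)=\tau(t)$ for $t\ge0$ and $\sigma_0(t)=2^{-\operatorname{dist}(t,P)}-1$ for $t<0$. Let $O$ be the union, over $B\ge2$, of the open intervals of radius $16^{-B}$ centered at the $B$-bit numbers. Put
$$
h(t)=\int_0^t\mathbf 1_{\mathbb R\setminus O}(u)\,du,\qquad \sigma=\sigma_0\circ h .
$$
This activation is bounded and $1$-Lipschitz.

**Step 1: almost admissibility.** There are at most $4^B$ numbers with $B$ bits, each of absolute value less than $2^{B-1}$. Hence $|O\setminus[-t,t]|\le3t^{-2}$ for $t\ge1$. It follows that $h(t)=t\mp c_\pm+O(t^{-2})$ as $t\to\pm\infty$, for some constants $c_\pm$. For large integers $m,j$, we obtain
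$$
\sigma(t+2m+c_+)=\tau(t)+O(m^{-2})\quad(|t|\le m),
$$
$$
\sigma(t-2^j-c_-)=2^t-1+O(4^{-j})\quad(-j\le t\le0).
$$
The first formula shows that $\sigma$ emulates $\tau$, and therefore the identity, the absolute value, and ReLU. Truncating $t$ to $[-j,0]$ in the second formula emulates $2^{\min\{t,0\}}$. By Section 3.2, $\sigma$ is almost bit-admissible.

**Step 2: lower bound.** Let $\epsilon=32^{-B}/d$. On $[0,\epsilon]^d$, every first-layer argument of a $B$-bit network differs from its bias by less than $16^{-B}$. The first layer, and hence the whole network, is constant on this cube. The target $f(x)=x_1$ then has error at least $c(p)\epsilon^{1+d/p}$.

Both steps also apply to $\sigma+c$, which has small constants for almost every $c$. ∎

## 6 Conclusion

For regular activations, the optimal uniform rate at low precision holds exactly when the networks can generate small constants. If the activation is also switching, precision can be lowered in any fixed-depth ReLU network with $O(\log N)$ bits while $N^2B$ grows by only a constant factor. The full width–bits law then depends on the single fixed-size condition (F).

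We have not optimized the depths, and we have not described the activations that satisfy (F) explicitly. The small-constants hypothesis is necessary in the uniform norm. We do not know whether it can be removed from Theorem 2.3, which concerns finite $p$.

## A Proof of Proposition 4.1

We pass from schemes to circuits without ReLUs, then to ideal networks with real biases, and finally to $b$-bit networks. Throughout, $N$ is sufficiently large.

### A.1 Circuits

Fix a supporting format with $B_\sigma$ bits, of which $j_0$ are fractional. The $b$-bit format with $j_0$ fractional bits contains it. It also contains all integers of absolute value less than
$$
Q=2^{b-j_0-1},\qquad\text{where }\log_2Q\asymp b .
$$

Define
$$
\Delta(t)=N[\sigma(t+1/N)-\sigma(t)].
$$
This function is bounded uniformly in $N$ and is $O(N)$-Lipschitz. On compact subsets of $J$ it converges to $\sigma'$, together with all derivatives. If $\sigma$ is switching, then it is bounded below. In that case fix $t_0\in J$ and put
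$$
\Theta(t)=\Delta(a_1-\sigma(t)),\qquad a_1=t_0-1+\inf\sigma .
$$

A *circuit* is a composition of a bounded number of steps of the following types:

1. multiplication by an integer matrix with entries of absolute value less than $Q$;
2. a coordinatewise affine map with polynomially bounded real coefficients;
3. squaring some coordinates;
4. applying $\Delta$, or $\Theta$ when it is defined, to coordinates of absolute value at most $N^{1/8}$.

Its *dimension* is the largest length of an intermediate vector. An affine map with $k$ nonzero, polynomially bounded coefficients costs additional dimension $O(k)$: copy, scale, and sum.

**Lemma A.1 (ReLU circuits).** *For every $r$, some circuit of dimension $O(N^{1/8})$ approximates ReLU within $N^{-r}$ on $[-N^r,N^r]$. If $\sigma$ is switching, dimension $O(1)$ suffices.*

*Proof.* Put $A=N^{1/200}$. We first construct a circuit $\chi:[-A,A]\to[0,1]$ such that, for some $c>0$,

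$$
|\chi(t)-\mathbf 1_{\{t>0\}}|\le A^{-c}\qquad(1/A\le|t|\le A). \tag{A.1}
$$

**Step 1: switching activations.** The function $\Delta$ is strictly monotone on $(-\infty,t_0-1]$. On compact subsets of this half-line, $|\Delta'|$ lies between positive constants independent of $N$. Hence
$$
\vartheta=\frac{\Theta-\Delta(a_1-\sigma_-)}{\Theta(t_0)-\Delta(a_1-\sigma_-)}
$$
is bounded and has the three properties listed before (3.1), uniformly in $N$. Formula (3.1) gives (A.1), and the arguments of $\Theta$ are $O(A^3)$.

**Step 2: general activations.** The derivative $\sigma'$ is bounded and nonconstant, so its distributional Fourier transform is not supported at the origin. Choose $\omega\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\int\sigma'\hat\omega=1$, where $\hat\omega(u)=\int e^{-i\xi u}\omega(\xi)\,d\xi$. Then $\int\Delta\hat\omega=1+O(1/N)$.

Fix $\gamma\in C_c^\infty(-1,1)$ with $\gamma(0)=1$. For $R\ge1$ and $|y|\le R$, the substitution $u=y/\xi+v$ gives
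$$
\iint\Delta(y/\xi+v)e^{-i\xi v}\omega(\xi)\gamma(v/R)\,dv\,d\xi
=e^{iy}\int\Delta(u)\int e^{-i\xi u}\omega(\xi)\,\gamma\Big(\frac{u-y/\xi}{R}\Big)d\xi\,du .
$$
As a function of $\xi$, the product $\omega(\xi)[\gamma((u-y/\xi)/R)-1]$ has $C^3$ norm $O((|u|+|y|)/R)$. After three integrations by parts, the inner integral equals
$$
\hat\omega(u)+O\big((|u|+|y|)R^{-1}(1+|u|)^{-3}\big).
$$
The double integral is therefore $e^{iy}+O((1+|y|)/R+1/N)$.

Let $\chi_0$ be $4A$-periodic and $A$-Lipschitz, with values in $[0,1]$, and equal to $\mathbf 1_{\{t>0\}}$ for $1/A\le|t|\le A$. By Jackson's theorem, it is within $O(1/A)$ of a sum $\sum_{|j|\le A^3}c_je^{i\pi jt/(2A)}$ with bounded coefficients. Represent each exponential as above with $R=A^7$, and take real parts. For $|t|\le A$, this gives
$$
\chi_0(t)=\int\Delta(wt+v)\,d\mu(w,v)+O(1/A).
$$
The signed measure $\mu$ has total variation $O(A^{10})$, and the arguments of $\Delta$ are $O(A^7)$.

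Replace the integral by a signed average over $\lceil A^{23}\rceil$ independent samples from the normalized measure $|\mu|$. By Hoeffding's inequality, the error at a given $t$ exceeds $1/A$ with probability at most $2e^{-c'A}$. A union bound over a grid of polynomial size yields one sample with uniform error $O(1/A)$. An affine correction of size $O(1/A)$ places the values in $[0,1]$. This proves (A.1), with dimension $O(A^{23})=O(N^{1/8})$.

**Step 3: higher accuracy.** The polynomial $3u^2-2u^3$ preserves $[0,1]$ and reduces a distance $e$ from either endpoint to at most $3e^2$. After a bounded number of compositions, we may assume that the error in (A.1) is at most $N^{-2r}$, where $r\ge1$. Define
$$
E(t)=t\,\big[1+A\,\chi(t+2/A)\,\big(1-\chi(t-2/A)\big)\big].
$$
For $|t|\le A-1$, this map preserves signs and satisfies $|t|\le|E(t)|\le2|t|+3$. For $|t|\le1/A$, it satisfies $|E(t)|\ge A|t|/2$.

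Choose a fixed $j$ with $(A/2)^j\ge N^{2r}$. The first $j$ iterates of $E$ are bounded on $[-1,1]$, and $|E^{\circ j}(t)|\ge1/A$ whenever $N^{-2r}\le|t|\le1$. Hence $t\,\chi(E^{\circ j}(t))$ is within $N^{-2r}$ of $t_+$ on $[-1,1]$. Rescale by $N^r$. ∎

### A.2 Completion of the proof

The final network will spend its first $\nu$ layers generating constants. During these layers, it carries each input coordinate by iterating the map $\psi$ of (2.3). The delay $\nu$ and a nonzero constant $\kappa$ are chosen in Steps 3 and 4. **No depth or exponent in Steps 1 and 2 depends on $\nu$ or $\kappa$.** They affect only multiplicative constants and how large $N$ must be.

**Step 1: from the scheme to a circuit.** Choose $a_2$ with $a_2+\psi(I)\subset J$, and put
$$
\Phi(x)=\Delta\big(a_2+\psi^{\circ\nu}(x)\big),\qquad x\in[0,1].
$$
This is a smooth embedding, and each derivative of its inverse is bounded uniformly in $N$. Take $\lceil\sqrt N\rceil$ equally spaced hat functions on its image, multiply each by a Taylor polynomial of $\Phi^{-1}$ at its center, and sum. With a fixed degree, this recovers $x$ from $\Phi(x)$ to any prescribed polynomial accuracy. It is a scheme with $O(\sqrt N)$ ReLUs, and we place it before $G$ in each coordinate.

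Replace every ReLU using Lemma A.1. In both cases of the proposition, this needs dimension $O(N)$. All values of the scheme, and the Lipschitz constants of its steps near them, are polynomially bounded. The total change in the output can thus be made less than $N^{-r}/2$.

It remains to treat the $B$-bit matrices. Up to a scalar factor, each is an integer matrix $Z$ with entries of absolute value less than $2^B$. Let $k=\lceil\sqrt{B/\log_2Q}\,\rceil$. Expanding the entries in base $Q$ gives

$$
Zv=\sum_{j=0}^{k-1}Q^{kj}\Big(\sum_{i=0}^{k-1}Z_{ji}\,(Q^iv)\Big), \tag{A.2}
$$

where the integer matrices $Z_{ji}$ have entries of absolute value less than $Q$. We form the $k$ scaled copies $Q^iv$, apply the single block matrix $(Z_{ji})$, scale its $k$ output blocks, and sum. All scaling factors are at most $2^{4B}$, so they are polynomially bounded.

We now have a circuit with inputs $\Phi(x_1),\dots,\Phi(x_d)$ and dimension $O(N\sqrt{B/b})$. Pad the dimension to a power of two $n$ of the same order, with $N\le n\le N^2$.

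**Step 2: from the circuit to an ideal network.** An *ideal network* has integer weights of size $O(Q)$, bounded real biases, and activations $\sigma(u)$, $u$, and $\kappa u^2$. The last two may be used only when $|u|\le N^{-1/4}$. We compute the circuit exactly by an ideal network of width $O(n)$ with inputs $\psi^{\circ\nu}(x_i)$.

Let $H$ be a Hadamard matrix of order $n$. Two identity layers, with weights $H$ and $H^\top$, send $u$ to $nu$. The intermediate vector satisfies $\|Hu\|_\infty\le\|nu\|_\infty$. Also,
$$
\kappa(u_i+e_i)^2-\kappa(u_i-e_i)^2=4\kappa e_iu_i .
$$
Given polynomially bounded real numbers $c_i$, choose the biases $e_i=c_in^{-j}/(4\kappa)$, with a fixed $j$ so large that $|e_i|\le N^{-1/2}$. Then apply $j$ Hadamard pairs. This realizes the rescaling $u_i\mapsto c_iu_i$ whenever its inputs and outputs are at most $N^{-1/2}$ in absolute value.

Store each circuit vector $v$ as $\eta v$. Here $\eta$ is a fixed negative power of $N$, chosen so that all stored values, including the separate terms in steps of type 2, are at most $N^{-1/2}$. Steps of type 1 are identity layers. Steps of type 2 are rescalings followed by biases. For type 3, a square neuron gives $\kappa\eta^2v_i^2$, which we rescale by $1/(\kappa\eta)$.

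For type 4, we must restore the true size of the arguments. Let $t(x)\in\mathbb R^n$ list them, padded with zeros. Then $\|t(x)\|_\infty\le N^{1/8}$, and $t$ has a polynomially bounded Lipschitz constant. For a diagonal matrix $\Sigma$ of independent random signs, Hoeffding's inequality gives
$$
\mathbb P\big\{|(H\Sigma t(x))_i|>N^{1/8}\sqrt n\,\log N\big\}\le2e^{-(\log N)^2/2}.
$$
Take a union bound over $i$ and over a sufficiently fine grid of polynomial size in $[0,1]^d$. This yields one $\Sigma$ such that, for every $x$,
$$
\|H\Sigma t(x)/n\|_\infty\le2N^{-3/8}\log N\le N^{-1/4}.
$$
Rescale $\eta t$ to $t/n$, and hold $H\Sigma t/n$ in identity neurons. The weights $\Sigma H^\top$ then deliver exactly $t$ to the next layer. One or two layers of $\sigma$-neurons compute $\Delta(t_i)/N$ or $\Theta(t_i)/N$, which we rescale by $N\eta$. Identity neurons carry the other coordinates.

The inputs $\Phi(x_i)/N$ are likewise differences of two $\sigma$-neurons. The scalar output is restored to its true size by the procedure just used for $t$. Let $L_2$ be the depth of this ideal network.

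**Step 3: replacing the identity and the square.** Fix an integer $k'\ge2$. Since Vandermonde matrices are invertible over $\mathbb Q$, there are integers $c_0,\dots,c_{k'}$ and $D\ge1$ with $\sum_jc_jj^i=D\,\mathbf 1_{\{i=1\}}$ for $0\le i\le k'$. For $a\in J$, Taylor's formula gives
$$
\sum_jc_j\sigma(a+ju)=D\sigma'(a)\,u+O(|u|^{k'+1}).
$$
Choose $a,a'\in J$ with $\sigma'(a)-\sigma'(a')=1/(Dm)$ for an integer $m$. Then $m$ times the difference of the two sums equals $u+O(|u|^{k'+1})$. Using $\mathbf 1_{\{i=2\}}$ in place of $\mathbf 1_{\{i=1\}}$ gives an integer combination equal to $\kappa u^2+O(|u|^{k'+1})$, with $\kappa\ne0$. This defines $\kappa$.

Substitute these combinations into the ideal network. On the ideal values, each layer changes by $O(N^{-k'/4})$. Each new layer is globally $O(nQ)$-Lipschitz. The output therefore changes by

$$
O\big((nQ)^{L_2+1}N^{-k'/4}\big). \tag{A.3}
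$$

Since $nQ$ is polynomially bounded and $L_2$ does not depend on $k'$, a large fixed $k'$ makes (A.3) smaller than $N^{-r}/4$. All weights are integers of size $O(Q)$. A bounded number of copies of each neuron brings their absolute values below $Q$.

**Step 4: replacing the real biases.** By the estimate behind (A.3), it suffices to supply each bias with error $N^{-k'/4}$.

Definition 2.2 gives a network of width at most $N^{1/4}$ and zero output bias whose value $\eta_0$ at the origin satisfies
$$
N^{-1/4}\le|\eta_0|\le N^{-c}
$$
for a fixed $c>0$. Set its input weights to zero. With $O(N^{1/4})$ copies, we can form a multiple $a_0$ of $\eta_0$ within $|\eta_0|$ of a fixed point of $J$. Define recursively
$$
\eta_{j+1}=\sigma(a_0+\eta_0+\eta_j)-\sigma(a_0+\eta_0)-\sigma(a_0+\eta_j)+\sigma(a_0).
$$
Because $\sigma''\ne0$ on $J$, we have $|\eta_{j+1}|\asymp|\eta_0\eta_j|$. Thus $|\eta_{j_*}|\le N^{-k'/4}$ for a fixed $j_*$. Successive division with remainder approximates every bounded real number, within $|\eta_{j_*}|$, by a sum
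$$
\sum_{j\le j_*}m_j\eta_j,\qquad m_j\in\mathbb Z,\quad|m_j|=O(N^{1/4}).
$$

These subnetworks ignore the input, so they can start in any layer. For a fixed $\nu$, we can therefore provide $O(N^{1/4})$ copies of each $\eta_j$ in every layer from the $\nu$th on, at total width $O(\sqrt N)$. Each later neuron, and the output, obtains its bias through connections to these copies. The connections have weights in the supporting format.

Finally, use $d$ further neurons in each of the first $\nu$ layers to compute $\psi^{\circ\nu}(x_i)$ exactly. The resulting network has bounded depth, width $O(N\sqrt{B/b})$, and all parameters in one $b$-bit format. It is uniformly within $N^{-r}$ of $G$. ∎
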